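# Short Proofs for Distribution Classes Induced by Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic finite automaton (PFA) defines a distribution on finite strings. Guttman, Vishwanathan and Williamson stated Myhill–Nerode characterizations for these automata and their deterministic versions (PDFA), and derived lower bounds on approximation from them. In the first part of this note we show that their PFA characterization is false as printed, and prove it with the missing closure condition restored. In the second part we prove both lower bounds without any characterization. The PFA bound follows, in a stronger form, from one application of the Cauchy–Schwarz inequality.

## 1 Introduction

Probabilistic automata are standard finite-memory models for random strings. Two basic questions are which distributions $n$ states can produce, and how closely they can approximate the others. Guttman, Vishwanathan and Williamson (henceforth GVW) address these questions in four theorems, whose numbering we keep.

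Section 3 concerns the characterizations. Theorem 2 of GVW says that a distribution is induced by an $n$-state PFA exactly when its suffix distributions lie in the convex hull of $n$ distributions. **This statement cannot be proved as printed:** Proposition 1 refutes it for $n=3$. The hull must itself be closed under taking suffixes, as the proof and concluding discussion in GVW assume. The corrected theorem is a normalized form of the stable semimodule criterion of Fliess and Jacob, presented by Denis and Esposito (2008). Our short proof is that classical argument, and we claim no novelty for it. The deterministic case goes back to Carrasco and Oncina (1999).

Section 4 contains the main simplification, a proof of the PFA lower bound (Theorem 3) directly from the definition of a PFA. The only earlier proof we know is that of GVW. It uses the characterization, a lemma on "suffix mass", and an inequality argued by a redistribution algorithm and a case analysis. That inequality is false (Appendix A). Our proof needs none of these steps, covers odd lengths as well as even ones, and improves the constant from $1/2$ to $2-\sqrt2$. We then prove the PDFA lower bound (Theorem 4) by counting.

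## 2 Preliminaries and Notation

Let $\Sigma$ be a finite alphabet and $\epsilon$ the empty string. For a set $S$ of strings, write $D(S)=\sum_{w\in S}D(w)$.

**Definition 1.** A *PFA* consists of a finite set of states, an initial distribution $I$ on them, stopping probabilities $F(q)\ge0$, and transition probabilities $P(q,\sigma,r)\ge0$, such that for every state $q$,

$$F(q)+\sum_{\sigma,r}P(q,\sigma,r)=1. \tag{1}$$

It is a *PDFA* if $I$ is a point mass and, for each $q$ and $\sigma$, at most one $P(q,\sigma,r)$ is nonzero.

In state $q$ the automaton stops with probability $F(q)$, or emits $\sigma$ and moves to $r$ with probability $P(q,\sigma,r)$.

### 2.1 Cutting a Run

Let $D_q(x)$ be the probability that a run from $q$ emits exactly $x$ and stops. Then $D_q(\Sigma^*)\le1$, and the functions $D_q$ are determined by the recursion

$$D_q(\epsilon)=F(q),\qquad D_q(\sigma x)=\sum_rP(q,\sigma,r)D_r(x). \tag{2}$$

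The automaton *induces* a distribution $D$ if $D=\sum_qI(q)D_q$.

Let $\alpha_u(q)$ be the probability that a run started from $I$ begins by emitting $u$ and is then in state $q$. Conditioning on that state gives

$$D(uv)=\sum_q\alpha_u(q)D_q(v). \tag{3}$$

### 2.2 Distance Between Distributions

Since $|x-y|=x+y-2\min(x,y)$, any two distributions satisfy

$$\|D-E\|_1=2-2\sum_w\min\{D(w),E(w)\}. \tag{4}$$

## 3 The Myhill–Nerode Characterizations

**Definition 2.** If $D(s\Sigma^*)>0$, the *suffix distribution* of $D$ after $s$ is

$$D_{[s]}(x)=\frac{D(sx)}{D(s\Sigma^*)}.$$

Write $\operatorname{suff}(D)$ for the set of these distributions. A set $K$ of distributions is *suffix-closed* if $\operatorname{suff}(E)\subseteq K$ for every $E\in K$.

GVW write the denominator as $D(s)$, which must be read as a prefix probability for $D_{[s]}$ to be a distribution. Note that $D_{[\epsilon]}=D$ and $(D_{[s]})_{[\sigma]}=D_{[s\sigma]}$. Closure therefore needs checking only for single letters.

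**Theorem 1 (PDFA characterization).** *For a distribution $D$, the following are equivalent:*

1. *$D$ is induced by a PDFA with at most $n$ states.*
2. *$|\operatorname{suff}(D)|\le n$.*

**Theorem 2 (PFA characterization, corrected).** *For a distribution $D$, the following are equivalent:*

1. *$D$ is induced by a PFA with at most $n$ states.*
2. *There are at most $n$ distributions whose convex hull $K$ contains $\operatorname{suff}(D)$ and is suffix-closed.*

We prove Theorem 2 first, by reading (2) in both directions.

*Proof.* $1\Rightarrow2$. Let $C$ be the cone of nonnegative combinations of the $D_q$, and let $K$ be the set of distributions in $C$. Then $K$ contains $D$, and it is the convex hull of the nonzero $D_q$, each scaled to mass one. By (2), every shift $f\mapsto f(\sigma\,\cdot)$ maps $C$ into itself. Hence $K$ is suffix-closed.

$2\Rightarrow1$. Take one state $q$ for each generator $E_q$ of $K$. Write $D=\sum_qI(q)E_q$ with convex coefficients, and put $F(q)=E_q(\epsilon)$. Each function $E_q(\sigma\,\cdot)$ is a nonnegative multiple of a member of $K$, so there are $P(q,\sigma,r)\ge0$ with

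$$E_q(\sigma x)=\sum_rP(q,\sigma,r)E_r(x)\qquad\text{for all }x.$$

Summing over $\sigma$ and $x$ gives (1). The $E_q$ satisfy (2), so $D_q=E_q$, and this PFA induces $D$. ∎

*Proof of Theorem 1.* For a PDFA, each $\alpha_u$ is supported on at most one state. By (3), every suffix distribution is then a normalized $D_q$. Conversely, apply the preceding construction with the members of $\operatorname{suff}(D)$ as the $E_q$. Both $D$ and each $E_q(\sigma\,\cdot)$ are multiples of a single generator, so the coefficients can be chosen to give a PDFA. ∎

The closure condition cannot be dropped. To show this we use an irrational rotation, a known obstruction to realization by a PFA (see Denis, Esposito and Habrard, 2006). We take its amplitude small enough that the orbit fits inside a triangle of distributions. A related distinction between containment and invariance is studied for finite specifications by Zhao (2026).

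**Proposition 1.** *Fix a letter $\sigma$. Let $D$ be supported on its powers, with $D(\sigma^k)$ proportional to $2^{-k}(2+\cos k)$ for $k\ge0$. Then $\operatorname{suff}(D)$ lies in the convex hull of three distributions, but no PFA induces $D$.*

*Proof.* For $z\in\mathbb C$, put

$$f_z(\sigma^k)=2^{-k}\bigl(1+\operatorname{Re}(ze^{ik})\bigr),$$

and let $f_z$ vanish on other strings. The map $z\mapsto f_z$ is real-affine, and $f_z(\sigma\,\cdot)=\frac12f_{e^iz}$. Since the points $e^{ik}$ are dense in the unit circle, $f_z\ge0$ exactly when $|z|\le1$.

The distribution $D$ is a multiple of $f_{1/2}$, so its suffix distributions are multiples of functions $f_z$ with $|z|=1/2$. This circle is inscribed in the triangle with vertices $1,\omega,\omega^2$, where $\omega=e^{2\pi i/3}$. The normalizations of $f_1,f_\omega,f_{\omega^2}$ are thus the required three distributions.

Suppose a PFA induces $D$. Take the cone $C$ from the proof of Theorem 2, and let $Z=\{z:f_z\in C\}$. Then $Z$ lies in the unit disc, contains $1/2$, and satisfies $e^iZ\subseteq Z$.

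By the Minkowski–Weyl theorem, a finitely generated cone in a finite-dimensional space is defined by finitely many linear inequalities. Applied in the span of $C$ and the $f_z$, this shows that $Z$ is a compact convex polygon. Every point of maximum modulus in $Z$ is a vertex. Rotating one such point repeatedly by $e^i$ gives infinitely many vertices, a contradiction. ∎

## 4 Bounds on Approximation

We now ask how many states are needed to approximate distributions of bounded length. An upper bound sets the scale; the later proofs do not use it.

**Lemma 1.** *If $|\Sigma|\ge2$, every distribution $D$ on strings of length at most $L$ is induced by a PFA with at most $4|\Sigma|^{L/2}$ states.*

*Proof.* Put $h=\lfloor L/2\rfloor$. For each $v$ with $|v|\le h$, take a state $\langle v\rangle$. The state $\langle\sigma v\rangle$ emits $\sigma$ and moves to $\langle v\rangle$, and $\langle\epsilon\rangle$ stops.

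Also take a state $[u]$ whenever $|u|\le h$ and $D(u\Sigma^*)>0$. It stops with probability $D_{[u]}(\epsilon)$. If $|u|<h$, it emits $\sigma$ and moves to $[u\sigma]$ with probability $D_{[u]}(\sigma\Sigma^*)$. If $|u|=h$, it emits $\sigma$ and moves to $\langle v\rangle$ with probability $D_{[u]}(\sigma v)$.

By downward induction on $|u|$, a run from $[u]$ has distribution $D_{[u]}$. Start at $[\epsilon]$. There are at most $2\sum_{j\le h}|\Sigma|^j\le4|\Sigma|^h$ states. ∎

### 4.1 Lower Bound for PFA Approximation

Like GVW, we use a target that repeats a random string. We put a nonempty separator between the copies, so that a run can be cut in two places. The estimate $\min(x,y)\le\sqrt{xy}$ is the usual one behind the Bhattacharyya bound.

**Theorem 3.** *Let $L\ge1$, $m=\lceil L/2\rceil-1$ and $N=|\Sigma|^m$. There is a distribution $D^*$ on $\Sigma^L$ such that every distribution $D$ induced by an $n$-state PFA satisfies*

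$$\|D^*-D\|_1\ge2-\sqrt{2n/N}.$$

*In particular, if $n\le|\Sigma|^{L/2-1}$, then $\|D^*-D\|_1\ge2-\sqrt2>1/2$.*

*Proof.* Fix a string $s$ of length $L-2m\ge1$, and let $D^*$ be uniform on the $N$ strings $usu$ with $u\in\Sigma^m$.

Let $a(u)=\sum_q\alpha_u(q)$ be the probability that the run begins by emitting $u$, and put $b(v)=\sum_qD_q(v)$. By (3), $D(uv)\le a(u)b(v)$. Cutting $usu$ before and after $s$, and using $a(us)\le a(u)$, gives

$$2D(usu)\le a(u)\bigl(b(su)+b(u)\bigr).$$

As $u$ ranges over $\Sigma^m$, the first factor sums to at most $1$. The second sums to at most $n$, because the $2N$ strings $su$ and $u$ are distinct and $b$ has total mass at most $n$. By Cauchy–Schwarz,

$$\sum_u\min\Bigl\{\frac1N,\,D(usu)\Bigr\}
\le\sum_u\sqrt{\frac{a(u)\bigl(b(su)+b(u)\bigr)}{2N}}
\le\sqrt{\frac n{2N}}.$$

Now apply (4). The last assertion holds because $|\Sigma|^{L/2-1}\le N$. ∎

The argument also applies to the exact target of GVW, where $L$ is even and $D^*$ is uniform on the strings $uu$. The single cut $D(uu)\le a(u)b(u)$ gives distance at least $2-2\sqrt{n/|\Sigma|^{L/2}}$. For $|\Sigma|\ge2$ and $n\le|\Sigma|^{L/2-1}$, this is again at least $2-\sqrt2$.

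### 4.2 Lower Bound for PDFA Approximation

For deterministic automata we count machines, in the manner of Shannon (1949), and compare volumes. GVW write the length below as $L+\log_2(L+1)$. We round it up, since their construction requires at least $L+1$ possible suffix strings.

**Theorem 4.** *Let $\Sigma=\{0,1\}$, $L\ge1$ and $T=L+\lceil\log_2(L+1)\rceil$. There is a distribution $D^*$ on $\Sigma^T$ such that $\|D^*-D\|_1\ge1/8$ for every distribution $D$ induced by a PDFA with at most $n=2^{L-1}$ states.*

*Proof.* For $L=1,2,3,4$ we have $T=2,4,5,7$, and Theorem 3 applies at length $T$ with $N=n$. Assume $L\ge5$.

Given a PDFA inducing $D$, pad it to $n$ states and number its initial state first. Assign missing successors arbitrarily, transfer each stopping probability to the letter $0$, and run for exactly $T$ steps. No string in $\Sigma^T$ loses probability. By (4), the distance to any target on $\Sigma^T$ does not increase.

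Next divide $[0,1]$ into $24T$ equal intervals, and round each state's probability of emitting $1$ to the nearest midpoint. Each probability changes by at most $1/(48T)$. The runs before and after rounding can therefore be coupled to differ with probability at most $1/48$, so their $L_1$-distance is at most $1/24$.

A rounded machine is specified by two successors and one midpoint per state. Hence the targets within $1/8$ of some $n$-state PDFA are covered by at most $(24Tn^2)^n$ balls of radius $1/8+1/24=1/6$.

Represent a distribution on $\Sigma^T$ by its first $d=2^T-1$ coordinates, which does not increase distances. The possible targets form a simplex of volume $1/d!$, whereas an $L_1$-ball of radius $1/6$ in $\mathbb R^d$ has volume $3^{-d}/d!$. Since $T\le2L$ and $d\ge2n(L+1)-1\ge n(2L+1)$,

$$(24Tn^2)^n\le(12L\cdot4^L)^n<3^{(2L+1)n}\le3^d.$$

Here $12L\cdot4^L<3^{2L+1}$ holds at $L=5$ and persists by induction. The balls do not cover the simplex, and any uncovered point serves as $D^*$. ∎

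## 5 Discussion and Conclusion

The exact and approximate questions need different facts about an automaton. Exact realization depends on the recursion (2), which is why Theorem 2 needs its closure condition. The PFA lower bound uses only the factorization (3) and the total masses of its factors.

GVW suggest that fuller use of the recursive structure might strengthen their PFA bound. Lemma 1 and Theorem 3 show that, over a fixed alphabet with at least two letters, it could gain only a constant factor in the number of states. For every fixed $L_1$-error below $2$, the worst-case number of states is $\Theta(|\Sigma|^{L/2})$.

## A The Inequality in the Earlier Proof of Theorem 3

Lemma 4 of GVW asserts that, for a probability vector $(d_1,\dots,d_N)$ and numbers $s_i\in[0,1]$,

$$\sum_{i=1}^N\Bigl|\frac1N-d_is_i\Bigr|\ge1-\frac1N\sum_{i=1}^Ns_i.$$

For $N=2$, $d=(1,0)$ and $s=(1/2,0)$, the left side is $1/2$ and the right side is $3/4$. The Cauchy–Schwarz step in Section 4.1 replaces this inequality.
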